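# Chained Gaussianization Recovers Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based estimators of Conditional Mutual Information (CMI), such as DINE, map each variable to a Gaussian and then apply the log-determinant formula. In general this gives only a lower bound, which can miss almost all of the information. We show that the chain rule closes the gap. If the variables may be split using private noise, and correlations may depend on the conditioning variables, then the CMI of arbitrary random vectors is a limit of sums of scalar Gaussian terms.

We then determine how many terms are needed. For every law with finite order-two Rényi information $I_2$, there are $k$ scalar terms, adapted to the law, whose sum is within $C(1+I_2)^2/k$ of the CMI. This holds in every dimension and without smoothness. The order $1/k$ is optimal in the worst case, even among terms of unlimited dimension. The construction alternates between the two variables in three rounds, and two rounds cannot always attain this order. On long i.i.d. blocks from a law with finite CMI, one split and one term suffice to first order. All results concern exact population-level transformations, and we do not address how to learn them.

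## 1 Introduction

Mutual Information (MI) and CMI measure dependence of every kind, but they rarely have a closed form. The main exception is the Gaussian family, where correlations determine them. Since invertible transformations of the individual variables preserve information, it is natural to try to transform the data into this family. The DINE estimator of Duong and Nguyen (2022) does so with two conditional normalizing flows, and Butakov et al. (2024) study a similar approach to MI.

Separate flows control the marginals but not the joint law. When only the marginals are Gaussian, the formula is a lower bound, with equality exactly in the jointly Gaussian case (Cardoso 2003; Foster and Grassberger 2011; Butakov et al. 2024). Painsky and Tishby (2017) asked whether all information can be moved into second moments, and showed that non-linear canonical correlations limit what separate transformations achieve.

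Other methods handle general laws by going beyond the Gaussian formula. Iterative Gaussianization estimates non-Gaussian marginal entropies (Laparra et al. 2020). Vine methods use the chain rule, but must then model general pair copulas (Bedford and Cooke 2002; Safaai 2026; Holmsen et al. 2026).

**Present work.** We keep the Gaussian formula as the only way of measuring dependence, and apply it to pieces produced by the chain rule. Each piece is Gaussianized separately, so the total is always a lower bound. We make two departures from DINE: transformations may use private noise, and a correlation may vary with the conditioning variable. The adapted transformations are measurable but need not be smooth.

**Contributions.**

- We give a fixed decomposition whose Gaussian terms converge to the CMI of any random vectors (Theorem 1).
- Our main result is that $k$ adapted scalar terms lose at most $C(1+I_2)^2/k$ (Theorem 2). Every dependent mixture of two product laws forces a loss of order $1/k$, whatever the dimensions of the terms (Theorem 3).
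- We show that three rounds are needed for this order. For a pair of correlated bits, one round loses a constant fraction, and two rounds lose at least $c\ln k/k$ (Theorem 4).
- For i.i.d. blocks with finite CMI, we show that DINE's unchanged formula becomes exact to first order after one split, and can fail badly without it (Theorem 5).

## 2 Background

Variables take values in standard Borel spaces, logarithms are natural, and $C,c$ denote positive absolute constants. We write $\phi,\Phi$ for the standard normal density and distribution function. A variable is *generated from* $X$ if it is a measurable function of $X$ and fresh independent noise.

### 2.1 Conditional Mutual Information

Let $\ell(x,y,z)$ be the density of $P_{XY|z}$ with respect to $P_{X|z}\otimes P_{Y|z}$. The CMI and its order-two Rényi counterpart are

$$I=I(X;Y|Z)=\mathbb E\ln \ell(X,Y,Z),\qquad I_2=\ln\mathbb E\,\ell(X,Y,Z).$$

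Both are infinite if the density does not exist. We have $I\le I_2\le\sup\ln\ell$, so bounded log-densities imply $I_2<\infty$.

### 2.2 Gaussian Terms

**Definition 1** (Gaussian term). A *Gaussianization* of $(X,Y|Z)$ consists of vectors $U,V\in\mathbb R^d$, generated from $(X,Z)$ and $(Y,Z)$ respectively, each standard Gaussian given $Z$. With $R(Z)=\mathbb E[UV^\top|Z]$, its *Gaussian term* is

$$-\tfrac12\,\mathbb E\ln\det\big(\mathbf I-R(Z)R(Z)^\top\big).$$

The term is *scalar* if $d=1$, and we then write $r$ for $R$.

The following fact is known from the works cited above.

**Lemma 1** (Gaussian lower bound). Let $U,V$ be standard Gaussian with cross-covariance $R$, where $\|R\|<1$. Let $\mathcal N_R$ be the jointly Gaussian law with the same covariance. Then

$$I(U;V)=-\tfrac12\ln\det(\mathbf I-RR^\top)+\mathrm{KL}(P_{UV}\|\mathcal N_R).$$

Moreover, every Gaussian term of $(X,Y|Z)$ is at most $I(X;Y|Z)$.

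*Proof.* See the Supplementary Material.

DINE uses the *pooled* term, in which $\mathbb E R(Z)$ replaces $R(Z)$. By convexity, pooling can only decrease a term. We return to it in Section 5.

## 3 Chained Gaussianization

### 3.1 Splits and Trees

If $W$ is generated from $(X,Z)$, the chain rule gives

$$I(X;Y|Z)=I(W;Y|Z)+I(X;Y|Z,W).\tag{1}$$

**Definition 2** (Gaussianization tree). An *$X$-split* replaces $(X,Y|Z)$ by the first child $(W,Y|Z)$ and the second child $(X,Y|Z,W)$. A *$Y$-split* is defined symmetrically. A *tree* consists of finitely many successive splits and a Gaussianization of each leaf.

- Its *value* is the sum of its Gaussian terms, and its *loss* is $I$ minus its value.
- It is *scalar* if all its terms are scalar.
- It has at most $h$ *rounds* if every path from the root consists of at most $h$ runs of splits on the same side.

By (1) and Lemma 1, the value never exceeds $I$.

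To *reveal* a sequence $W_1,\dots,W_m$ generated from $(X,Z)$ means to split by its members in turn. This produces the nodes $(W_j,Y|Z,W_{<j})$ and the *remainder* $(X,Y|Z,W_{\le m})$. A leaf with no specified Gaussianization receives independent noises and contributes zero.

### 3.2 A Fixed Tree

**Definition 3** (Noise ladder). Let $X\in\mathbb R^p$, $Y\in\mathbb R^q$, $n\ge1$ and $\delta=n^{-5/6}$. Cycling through the coordinates, put

$$\tilde X_i=\sqrt\delta\tanh(X_{i\bmod p})+N_i,\qquad \tilde Y_j=\sqrt\delta\tanh(Y_{j\bmod q})+N'_j$$

for $i\le np$ and $j\le nq$, with independent standard normal noises. Reveal the $\tilde X_i$, and within each resulting node reveal the $\tilde Y_j$. Gaussianize each variable of the leaf $(\tilde X_i,\tilde Y_j|Z,\tilde X_{<i},\tilde Y_{<j})$ by its conditional distribution function followed by $\Phi^{-1}$.

These splits do not depend on the law. For each conditioning value, the final maps are increasing diffeomorphisms of the real line, like those DINE fits.

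### 3.3 An Adapted Tree

The optimal tree has three rounds.

1. Hide $X$ in a list of independent copies. Reveal each bit of its position through about $m$ observations that move the posterior by nearly Gaussian steps.
2. Within each step, reveal the relevant statistic of $Y$ in the same way. This gives about $m^2$ nodes per bit, but conditioning on earlier observations of $Y$ skews the steps of the first round.
3. Express each skewed step, approximately, as two conditionally Gaussian steps, with the variance of the second depending on the first. This removes the leading error and leaves a loss of order $m^{-2}$.

The list is the device behind random coding and InfoNCE (van den Oord et al. 2018). The posterior walk is a discrete form of stochastic localization (Eldan 2013; Chen and Eldan 2022).

## 4 Theoretical Properties

### 4.1 Exactness

**Theorem 1** (Exactness). For all random vectors $X,Y$ and every $Z$, the value of the noise ladder tends to $I(X;Y|Z)\in[0,\infty]$ as $n\to\infty$. In particular, CMI is the supremum of the values of scalar two-round trees.

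*Proof.* See the Supplementary Material.

The infinitesimal mechanism is known: second derivatives of information in Gaussian channels are squared conditional covariances (Guo et al. 2005; Payaró and Palomar 2009). Theorem 1 converts it into finite sums of valid lower bounds. It gives no rate that is uniform in the dimension.

### 4.2 Number of Terms

**Theorem 2** (Dimension-free rate). Suppose $I_2<\infty$. For every $k\ge1$, there is a scalar tree, depending on the law, with at most $k$ leaves and three rounds, whose correlations $r_j$ satisfy

$$I-\frac{C(1+I_2)^2}{k}\ \le\ \frac12\sum_j\mathbb E\,r_j^2\ \le\ -\frac12\sum_j\mathbb E\ln(1-r_j^2)\ \le\ I.$$

*Proof.* See the Supplementary Material.

**Theorem 3** (Matching lower bound). Suppose $X$ and $Y$ are independent given $(S,Z)$ for some binary variable $S$. Every tree with at most $k$ leaves has loss at least $I^2/(288k)$, regardless of its rounds and the dimensions of its terms.

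*Proof.* See the Supplementary Material.

For $0<\theta<1$, the smooth positive density $1+\theta(2x-1)(2y-1)$ on $[0,1]^2$ is such a mixture, and it has $I_2=\ln(1+\theta^2/9)$. Hence, for every fixed $B>0$,

$$\sup_{\text{laws with }I_2\le B}\ \ \inf_{\text{trees with}\,\le k\text{ leaves}}\ \text{loss}\;=\;\Theta(1/k).$$

We do not claim that the dependence on $B$ in Theorem 2 is optimal.

### 4.3 Number of Rounds

**Theorem 4** (Three rounds are necessary). Let $X,Y$ be fair bits with $\mathbb P(X\ne Y)=1/4$, and let $Z$ be constant. Every one-round tree has value at most $(2/\pi)I$. Every two-round tree with at most $k\ge2$ leaves has loss at least $c\ln k/k$.

*Proof.* See the Supplementary Material.

### 4.4 Variance

**Lemma 2** (Variance). For a scalar tree with $k$ leaves, the statistic $\Psi=\sum_j(r_jU_jV_j-r_j^2/2)$ has mean $\frac12\sum_j\mathbb E r_j^2$ and variance at most $6kI$.

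*Proof.* See the Supplementary Material.

Suppose the maps and correlations of Theorem 2 are given. Averaging $\Psi$ then estimates $I$ with root mean squared error $\epsilon\le1$ from $O((1+I_2)^3/\epsilon^3)$ samples. This is the cost of evaluating the tree, not of learning it.

## 5 Application to Blocks of Samples

When many independent samples are transformed together, one pooled term is enough.

**Theorem 5** (One split on blocks). Let $(X^n,Y^n,Z^n)$ consist of $n$ independent copies of $(X,Y,Z)$.

1. If $I<\infty$, there is an $X$-split whose second child has a pooled Gaussian term equal to $nI-o(n)$. The dimension of this term grows with $n$.
2. For every $\gamma\in(0,1)$, there is a dependent finite-valued pair such that, for all $n$, every Gaussian term of the unsplit pair $(X^n,Y^n)$ is at most $\gamma nI$.

*Proof.* See the Supplementary Material.

The first part uses the idea of secret-key agreement by public discussion (Maurer 1993; Ahlswede and Csiszár 1993). The split acts as the public message, and the key is converted into highly correlated Gaussian vectors.

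## 6 Conclusion

A single Gaussian surrogate can miss nearly all dependence, but Gaussian terms combined through the chain rule recover CMI exactly. On laws with bounded $I_2$, the optimal worst-case loss has order $1/k$. Scalar terms attain it, and three rounds are necessary and sufficient. The optimal dependence on $I_2$ and the cost of learning the trees remain open.

## Supplementary Material

**Conventions.** We often fix the conditioning variables and average afterwards. The shapes of our trees do not depend on the fixed values. Their kernels are built from conditional laws, quantile functions and explicit formulas, so they are jointly measurable. We write $\mathcal W_2$ for the quadratic Wasserstein distance, which the monotone coupling attains on the line.

If a pair has density $1+t$ with respect to the product of its marginals, its MI is the product expectation of $f(t)=(1+t)\ln(1+t)-t$. For $t\ge-1$,

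$$f(t)\le\min\Big\{t^2,\ \ \frac{t^2}2+|t|^3,\ \ \frac{t^2}2-\frac{t^3}6+\frac{t^4}3\Big\}.\tag{2}$$

For $t\ge0$ this follows from Taylor's theorem. For $t\le0$ it follows from $f(t)=\sum_{j\ge2}|t|^j/(j(j-1))$.

### A. Proofs of Lemmas 1 and 2

For Lemma 1, write the log-density ratio as $\ln(dP_{UV}/d\mathcal N_R)+\ln(d\mathcal N_R/d\mathcal N_0)$. The second summand is quadratic, so its mean is the same under $P_{UV}$ and $\mathcal N_R$. This gives the identity. If $\|R\|=1$, a projection of $U$ equals a projection of $V$, and $I(U;V)=\infty$. Conditioning on $Z$ and data processing give the last assertion. ∎

For Lemma 2, condition on the conditioning variable of leaf $j$. Then $U_jV_j$ has mean $r_j$ and second moment at most $3$. The $j$th summand therefore has mean $\mathbb Er_j^2/2$ and second moment at most $3\mathbb Er_j^2$. Cauchy–Schwarz gives $\mathbb E\Psi^2\le3k\sum_j\mathbb Er_j^2\le6kI$. ∎

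### B. Proof of Exactness (Theorem 1)

Fix the conditioning value of a leaf. The pair is $(\sqrt\delta a+N,\sqrt\delta b+N')$, where $a,b\in[-1,1]$ are independent of the noises. Translation changes neither the information nor the Gaussianization. We may thus center $a,b$, so that $|a|,|b|\le2$ and their variances are at most one. Put $\chi=\mathrm{Cov}(a,b)$.

All densities and norms in this proof refer to standard Gaussian measure. Let $e_a(x)=\exp(\sqrt\delta ax-\delta a^2/2)$. By Jensen's inequality, the marginal densities $L=\mathbb Ee_a$ and $L'=\mathbb Ee_b$ are at least $e^{-\delta/2}$. The joint density is $LL'+D$, where

$$D(x,y)=\mathrm{Cov}\big(e_a(x),e_b(y)\big).$$

Taylor's theorem gives $\|e_a-1-\sqrt\delta ax\|_3\le C\delta$ uniformly in $a$. Hence $\|D-\delta\chi xy\|_3\le C\delta^{3/2}$. By (2), the information of the leaf is at most

$$\tfrac12e^{\delta}\|D\|_2^2+e^{2\delta}\|D\|_3^3\le\tfrac12\delta^2\chi^2+C\delta^{5/2}.$$

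Let $u,v$ be the increasing Gaussianizing maps. Coupling $\sqrt\delta a+N$ with $N$ costs at most $\delta$, and the monotone coupling costs no more. Since $L\ge e^{-\delta/2}$, we get $\|u-x\|_2\le C\sqrt\delta$, and likewise for $v$. Therefore

$$r=\langle u\otimes v,D\rangle=\delta\chi+O(\delta^{3/2}).$$

The Gaussian term is at least $r^2/2$, so the leaf loses at most $C\delta^{5/2}$.

By the chain rule, the value is at least $I(\tilde X;\tilde Y|Z)-Cpq\,n^2\delta^{5/2}$, and $n^2\delta^{5/2}=n^{-1/12}\to0$. Averaging the observations of each coordinate recovers $\tanh X$ and $\tanh Y$ up to independent noise of variance $1/(n\delta)\to0$. Lower semicontinuity of MI for each $z$, followed by Fatou's lemma, gives $\liminf I(\tilde X;\tilde Y|Z)\ge I$. The value never exceeds $I$, which completes the proof. ∎

### C. Proof of the Rate (Theorem 2)

The *deficit* of a scalar tree is $I-\frac12\sum_j\mathbb Er_j^2$. By (1), deficits add over subtrees.

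#### Pairs of rank two

A pair has the *form* $[A,B]$ if its law is $(1+A(x)B(y))\,\mu(dx)\nu(dy)$, where $\mu,\nu$ are its marginals and $A,B$ are bounded and centered. Constant factors can be moved between $A$ and $B$.

**Lemma 3** (Splitting). Let $W$ be generated from the first variable of a pair of form $[A,B]$, and put $a=\mathbb E[A|W]$. The first child has form $[a,B]$. Given $W$, the second child has marginals $\mu(\cdot|W)$ and $(1+aB)\nu$, and form

$$\Big[A-a,\ \frac{B}{1+aB}\Big].$$

*Proof.* Given $W$, the joint law is $(1+AB)\mu(dx|W)\nu(dy)$. Integration gives the marginals and the first claim. For the second, use $1+AB=(1+aB)+(A-a)B$. ∎

For centered $A$, define $\kappa(A)=\inf_{\sigma\ge0}\mathcal W_2^2(A,\mathcal N(0,\sigma^2))$.

**Lemma 4** (One leaf). A pair of form $[A,B]$ has a scalar Gaussianization with deficit at most

$$\tfrac12\kappa(A)\,\mathbb EB^2+\tfrac12\kappa(B)\,\mathbb EA^2+\tfrac16|\mathbb EA^3\,\mathbb EB^3|+\tfrac13\mathbb EA^4\,\mathbb EB^4 .$$

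*Proof.* Couple standard normals $U,V$ monotonically with $A,B$, breaking ties with private noise. Minimizing $\mathbb E(A-\sigma U)^2$ shows that $(\mathbb EAU)^2=\mathbb EA^2-\kappa(A)$, and similarly for $B$. Since $r=\mathbb E[AU]\,\mathbb E[BV]$,

$$r^2\ge\mathbb EA^2\,\mathbb EB^2-\kappa(A)\mathbb EB^2-\kappa(B)\mathbb EA^2.$$

Now apply the last bound in (2) with $t=AB$. ∎

#### Removing the skew

Fix an integer $m\ge1$ and put $M=m^{1/4}$. Let $\xi$ be a standard normal conditioned on $|\xi|\le M$, with law $\lambda$ and variance $v$. Then $1/4\le v\le1$.

For $|\theta|\le1/(2M)$, define

$$H_\theta=\frac{x}{1+\theta x},\qquad x\sim(1+\theta x)\lambda(dx).$$

This is the distortion produced by Lemma 3, and $H_0$ has the law of $\xi$. The identity $\mathbb EH_\theta^j=\mathbb E[\xi^j(1+\theta\xi)^{1-j}]$ and the symmetry of $\xi$ give

$$\mathbb EH_\theta=0,\qquad |H_\theta|\le2M,\qquad|\mathbb EH_\theta^3|\le C|\theta|,\qquad\mathbb EH_\theta^4\le C.\tag{3}$$

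**Lemma 5** (Two Gaussian steps). Let $N_1,N_2$ be independent $\mathcal N(0,1/2)$ variables, and put $Q_\theta=N_1+(1-4\theta N_1)N_2$. Then

$$\mathcal W_2(H_\theta,Q_\theta)\le C(\theta^2+m^{-1}),\qquad\kappa(H_\theta)\le C(\theta^2+m^{-2}).$$

*Proof.* Put $\epsilon=\theta^2+m^{-1}$. Direct computation, (2) and Gaussian tail bounds give

$$\begin{aligned}\mathrm{KL}\big((1+\theta x)\lambda\,\|\,\mathcal N(\theta,1)\big)&=-\ln(2\Phi(M)-1)+\mathbb Ef(\theta\xi)-\theta^2v+\theta^2/2\\&\le-\ln(2\Phi(M)-1)+\theta^2(1-v)/2+\theta^4\le C\epsilon^2.\end{aligned}$$

Talagrand's (1996) inequality states that $\mathcal W_2^2(P,\mathcal N(\theta,1))\le2\,\mathrm{KL}(P\|\mathcal N(\theta,1))$. We can therefore couple $x$ with a standard normal $\zeta$ so that $\|x-\theta-\zeta\|_2\le C\epsilon$.

The sixth moments of $x$ and $\zeta$ are bounded. Interpolation between $L^2$ and $L^6$ gives $\|x-\zeta\|_3\le C\sqrt\epsilon$, and Hölder's inequality gives $\|x^2-\zeta^2\|_2\le C\sqrt\epsilon$. Since $H_\theta=x-\theta x^2+\theta^2x^3/(1+\theta x)$,

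$$\|H_\theta-(\zeta+\theta-\theta\zeta^2)\|_2\le C\epsilon.\tag{4}$$

Next consider the planar flow

$$\dot\zeta=\omega^2-1,\qquad\dot\omega=-\zeta\omega,$$

started from the independent standard normals $\zeta_0=N_1+N_2$ and $\omega_0=N_1-N_2$. The flow exists for all times, because $\frac d{dt}(\zeta^2+\omega^2)=-2\zeta$. It preserves Gaussian measure, because its vector field multiplied by $\phi(\zeta)\phi(\omega)$ has zero divergence.

The time derivatives of $\zeta_t$ and $\zeta_t^2$ are polynomials in $(\zeta_t,\omega_t)$, so their $L^2$ norms are constant. Taylor's formula gives, in $L^2$,

$$\zeta_\theta+\theta-\theta\zeta_\theta^2=\zeta_0-\theta(\zeta_0^2-\omega_0^2)+O(\theta^2)=Q_\theta+O(\theta^2).$$

As $\zeta_\theta$ is standard normal, this and (4) prove the first bound. The second follows from $\|Q_\theta-\zeta_0\|_2=2|\theta|$. ∎

**Lemma 6** (Third round). Let $0\le t\le1/(4M^2)$ and $|\theta|\le1/(2M)$. For a pair of form $[tH_\theta,\xi]$, one split of the first variable achieves deficit at most $C(t^4+t^2\theta^4+t^2m^{-2})$.

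*Proof.* Write $H=H_\theta$. Generate $(N_1,N_2)$ from $H$ so that $H$ and $Q_\theta$ are monotonically coupled. Split by $W=N_1$, and put $\bar H=\mathbb E[H|W]$.

The variable $\mathbb E[Q_\theta|W]=N_1$ is Gaussian, and $Q_\theta-N_1$ is centered Gaussian given $W$. Decompose $H-Q_\theta$ orthogonally into its conditional mean and its residual. This gives

$$\kappa(\bar H)+\mathbb E\,\kappa(H-\bar H\,|\,W)\le\|H-Q_\theta\|_2^2\le C(\theta^4+m^{-2}).\tag{5}$$

By Lemma 3, the leaves have forms $[t\bar H,\xi]$ and, given $W$, $[t(H-\bar H),H_{t\bar H}]$. Here $|t\bar H|\le1/(2M)$. Apply Lemma 4, using (3) and Lemma 5 for the second entries. The total deficit is at most $Ct^2$ times the left side of (5), plus

$$Ct^2m^{-2}+Ct^4\,\mathbb E\big[\bar H^4+\bar H^2(H-\bar H)^2+|\bar H||H-\bar H|^3+(H-\bar H)^4\big].$$

The last expectation is at most $C\,\mathbb EH^4\le C$. ∎

#### Revealing a bit by Gaussian steps

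For $0\le j\le m$, put

$$n_j=m-j+\lceil1536\sqrt m\rceil,\qquad s_j^2=384/n_j,\qquad q_j=(n_j/n_0)^4.$$

Then $s_j\le1/(2M)$. Using $n_{j-1}\le2n_j$ and $n_0\ge m$, we obtain

$$q_m\le Cm^{-2},\qquad\sum_{j=1}^m s_j^{2p}q_{j-1}\le Cm^{1-p}\quad(p=1,2,3).\tag{6}$$

The *walk* of a bit $S$ is the following sequence $\xi_1,\dots,\xi_m$. Write $x_j=\mathbb P(S=1|\xi_{\le j})$. Given $S$ and the past, draw $\xi_j$ from

$$\big(1+s_j(S-x_{j-1})\xi\big)\lambda(d\xi).$$

**Lemma 7** (Posterior walk). Given $\xi_{<j}$ alone, $\xi_j$ has law $\lambda$. Moreover, with $F(x)=\sqrt{x(1-x)}$,

$$x_j=x_{j-1}+s_jF(x_{j-1})^2\xi_j,\qquad\mathbb EF(x_j)\le F(x_0)q_j^2.$$

*Proof.* The first two claims follow by averaging over $S$ and by Bayes' rule. Put $u=s_j(1-x_{j-1})\xi_j$ and $w=-s_jx_{j-1}\xi_j$, both at most $1/2$ in absolute value. The step multiplies $F$ by

$$\sqrt{(1+u)(1+w)}=1+\frac{u+w}2-\frac{(\sqrt{1+u}-\sqrt{1+w})^2}2\le1+\frac{u+w}2-\frac{s_j^2\xi_j^2}{12}.$$

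Its conditional mean is at most $1-s_j^2/48\le e^{-8/n_j}$. Finally, $\sum_{i=1}^j1/n_i\ge\ln(n_0/n_j)$. ∎

**Lemma 8** (Second round). Consider a pair of form $[s\xi,B]$ with $0\le s\le1/(2M)$. Suppose $B$ takes values in an interval of length one, and put $\beta=\|B\|_2$. Splits of the second variable, followed by splits of the first, give $2m+2$ leaves with total deficit at most

$$C\beta\,(s^4m^{-1}+s^6+s^2m^{-2}).$$

*Proof.* We first use the two-point decomposition familiar from Skorokhod embedding. If $B\ne0$, draw a value of the opposite sign from the law of $B$ weighted by absolute value. Let $D=(b_0,b_1)$ list the two values in increasing order. If $B=0$, put $D=(0,0)$.

Since $\mathbb EB_+=\mathbb EB_-$, the conditional odds of $b_1$ against $b_0$ are $|b_0|:b_1$. Thus $\mathbb E[B|D]=0$. Split by $D$. By Lemma 3, the first child has no information, and the second still has form $[s\xi,B]$.

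Given $D$, write $B=w(S-y_0)$, where $w=b_1-b_0\le1$ and $S$ is a bit with mean $y_0$. Take $S=0$ when $w=0$. Reveal the walk $\eta_1,\dots,\eta_m$ of $S$, with posteriors $y_l$. Since $\mathbb E[w^2F(y_0)^2]=\beta^2$, Lemma 7 gives

$$\mathbb E[wF(y_l)]\le\beta q_l.\tag{7}$$

By Lemma 3, the $l$th node has conditional form $[t_lH_{\theta_l},\eta_l]$, where

$$\theta_l=sw(y_{l-1}-y_0),\qquad t_l=s\,s_l\,wF(y_{l-1})^2.$$

We have $|\theta_l|\le s$ and $t_l\le1/(4M^2)$. By (7), $\mathbb Et_l^p\le\beta(ss_l)^pq_{l-1}$ for $p=2,4$. Apply Lemma 6 to each node and sum using (6). This gives the claimed bound for these $2m$ leaves.

The remainder has form $[sH_\theta,w(S-y_m)]$ with $|\theta|\le s$. By (2), its information is at most $Cs^2\mathbb E[w^2F(y_m)^2]\le C\beta s^2m^{-2}$. ∎

**Lemma 9** (One bit). Let $X$ be a bit, let $Y,Z$ be arbitrary, and put $J=I(X;Y|Z)$. For every $k\ge1$, some scalar tree with at most $k$ leaves has deficit at most $CJ^{1/4}/k$. Its rounds split $X$, then $Y$, then $X$.

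*Proof.* By Jensen's inequality, we may fix $Z$. If $k<5$, use one leaf and $J\le J^{1/4}$. Otherwise put $m=\lfloor\sqrt{k/5}\rfloor$ and reveal the walk of $X$.

Binary entropy is at most $2F$. The remainder therefore has information at most $\min(J,q_m^2)\le CJ^{1/4}m^{-2}$.

Given $\xi_{<j}$, the $j$th node has form $[s_j\xi_j,B_j]$, with

$$B_j=\mathbb P(X=1|Y,\xi_{<j})-x_{j-1}.$$

Let $\beta_j^2=\mathbb E[B_j^2|\xi_{<j}]$. Then $\beta_j\le F(x_{j-1})$, while Pinsker's inequality and (1) give $2\mathbb E\beta_j^2\le J$. Hence

$$\mathbb E\beta_j\le\min(q_{j-1}^2,\sqrt J)\le J^{1/4}q_{j-1}.$$

By Lemma 8 and (6), these nodes have total deficit at most

$$CJ^{1/4}\sum_jq_{j-1}(s_j^4m^{-1}+s_j^6+s_j^2m^{-2})\le CJ^{1/4}m^{-2}.$$

There are $1+m(2m+2)\le5m^2\le k$ leaves, and $m^2\ge k/20$. ∎

#### Reduction to bits

For $i\ge0$, put $w_i=\min(1,2^{-i}e^{I_2})^{1/8}$. Their sum $\Sigma$ satisfies $1\le\Sigma\le C(1+I_2)$. If $k<3\Sigma$, Theorem 2 follows from $I\le I_2$. Otherwise put $\alpha=k/(3\Sigma)\ge1$, and let $L$ be the first index with $\alpha w_L<1$.

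Draw $K$ uniformly from $\{0,1\}^L$. Form a list $\Lambda$ with $X$ at position $K$ and independent draws from $P_{X|Z}$ elsewhere. Given $Z$, the list is i.i.d. and independent of $K$. Reveal $\Lambda,K_1,\dots,K_L$. The remainder has no information, since $X$ is then known.

Suppose $2^i$ candidate positions remain. The conditional density of $Y$ with respect to $P_{Y|Z}$ is the average of $\ell(\Lambda_a,y,Z)$ over these positions $a$. Under the product law, given $y$ and $Z$, this is an average of $2^i$ independent variables of mean one. By the first bound in (2),

$$I(\Lambda,K_{\le L-i};Y|Z)\le2^{-i}(e^{I_2}-1).$$

The leaf of $\Lambda$ thus has information at most $w_L^8\le1/\alpha$. For $i<L$, the node of the bit $K_{L-i}$ has information at most $w_i^8$.

Apply Lemma 9 to that node with $\lfloor\alpha w_i\rfloor\ge\alpha w_i/2$ leaves. Its deficit is at most $Cw_i/\alpha$. The whole tree has three rounds, at most $2+\alpha\Sigma\le k$ leaves, and deficit at most $C\Sigma/\alpha\le C(1+I_2)^2/k$. ∎

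### D. Proof of the Lower Bound (Theorem 3)

**Lemma 10** (Loss of one leaf). Let $X,Y$ be independent given a bit $S$. Every Gaussian term $g$ equals $-\frac12\ln(1-\rho^2)$, where $\rho\ge0$ is the correlation of a scalar Gaussianization $(U,V)$. Moreover,

$$g\le\rho^2,\qquad I(X;Y)-g\ge\mathrm{KL}(P_{UV}\|\mathcal N_\rho)\ge\rho^4/72.$$

*Proof.* Any cross-covariance between vectors generated from $X$ and from $Y$ is the covariance of two affine functions of $S$. It therefore has rank at most one. Projecting onto its singular vectors gives the scalar Gaussianization.

Since $g\le I(X;Y)\le\ln2$, we have $\rho^2\le3/4$. Convexity then gives $g\le\frac43(\ln2)\rho^2\le\rho^2$. Lemma 1 gives the first inequality for $I(X;Y)-g$.

Put $z=\Phi^{-1}(3/4)$ and $h(u)=(\operatorname{sgn}u,\operatorname{sgn}(|u|-z))^\top$. This vector is centered under the normal law, so $\mathbb E[h(U)h(V)^\top]$ has rank at most one.

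Under $\mathcal N_\rho$, the same matrix is diagonal by symmetry. Its first entry is $\frac2\pi\arcsin\rho$. Its second is at least $8z^2\phi(z)^2\rho^2$, by the degree-two term of the Hermite expansion. Since $8z^2\phi(z)^2>0.36$, both entries are at least $\rho^2/3$.

The two matrices therefore differ by at least $\rho^2/3$ in operator norm. As $\|h(u)h(v)^\top\|\le2$, we get $\|P_{UV}-\mathcal N_\rho\|_1\ge\rho^2/6$. Pinsker's inequality finishes the proof. ∎

Both children of a split inherit conditional independence given $S$. Lemma 10 thus applies at every leaf and almost every conditioning value. If the tree has value $G$, Jensen's inequality and Cauchy–Schwarz give

$$I-G\ge\frac1{72}\sum_j\mathbb Eg_j^2\ge\frac{G^2}{72k}.$$

If $G\ge I/2$, this proves the theorem. Otherwise the loss exceeds $I/2$, which suffices because $I\le\ln2$. ∎

### E. Proof of the Bound on Rounds (Theorem 4)

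By symmetry, assume that the first round splits $X$. It produces nodes $(X',Y|Z')$ with $\mathbb P(Y=1|Z')\in[1/4,3/4]$. Fix such a node and a value of $Z'$. Let $J$ be its information, and suppose its $Y$-splits give $m$ leaves with total loss $\Delta$. We prove

$$\Delta\ge3^{-m}J,\qquad\Delta\ge cJ^2.\tag{8}$$

Order the leaves so that first children precede second children, and write leaf $l$ as $(X',W_l|C_l)$. Its variables $(W_l,C_l)$ are independent of $X'$ given $Y$. By induction over splits, the posteriors of consecutive leaves agree:

$$y_{l-1}=\mathbb P(Y=1|C_l),\qquad y_l=\mathbb P(Y=1|C_l,W_l),\qquad y_m=Y.$$

Let $g_l,\rho_l,\epsilon_l$ be the term, correlation and loss of leaf $l$ given $C_l$. By Lemma 10, we may take the terms to be scalar.

**First bound.** The squared correlation of a standard normal with a bit is at most

$$\sup_t\frac{\phi(t)^2}{\Phi(t)\Phi(-t)}=\frac2\pi.$$

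Indeed, threshold bits are optimal, and enclosing a square in a disc gives $(2\Phi(t)-1)^2\le1-e^{-t^2}$.

Given $C_l$, we have $\rho_l=\mathrm{Corr}(U,Y)\,\mathrm{Corr}(V,Y)$. The Gaussian maximum-entropy bound gives $-\frac12\ln(1-\mathrm{Corr}(U,Y)^2)\le I(U;Y)$. Convexity now yields

$$\mathbb Eg_l\le\tfrac2\pi\psi_{l-1},\qquad\text{where }\psi_{l-1}=I(X';Y|C_l).$$

Taking $m=1$ and summing over nodes proves the one-round assertion.

In general, leaf $l$ has information $\psi_{l-1}-\psi_l$, with $\psi_0=J$ and $\psi_m=0$. Since $1-2/\pi>1/3$, we get $\psi_l\ge\psi_{l-1}/3-\mathbb E\epsilon_l$. Iterating proves the first bound in (8).

**Second bound.** Assume $J>0$. Let $P_0,P_1$ be the laws of $X'$ given $Y=0,1$, and let $\tau>0$ be their total variation distance. Pinsker's inequality gives $\tau^2\le8J/3$.

Let $T$ be the randomized rank of the likelihood ratio $dP_1/dP_0$ under $(P_0+P_1)/2$. Its distribution functions $F_0,F_1$ under $P_0,P_1$ are continuous. Their difference $D=F_0-F_1$ is nonnegative, vanishes at $0$ and $1$, and attains its maximum $\tau$ at some $t_0$. Choose $t_1<t_0<t_2$ with $D(t_1)=D(t_2)=\tau/2$. With $F_y=F_0-yD$, there is a real number $y^*$ such that

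$$F_y(t_1)+F_y(t_2)-1=\tau(y^*-y)\quad\text{for all }y.\tag{9}$$

Fix a leaf and a conditioning value with $y=y_{l-1}\in(0,1)$, since other values contribute no term. Drop the subscript $l$. We may assume $U=\Phi^{-1}(F_y(T))$. By monotone rearrangement, this choice maximizes $|\mathrm{Corr}(U,Y)|$ and can only reduce the loss. Choose the sign of $V$ so that $\rho\ge0$. Then

$$\mathbb E[\mathbf 1_{T>t}\operatorname{sgn}V]=wD(t),\qquad w=\mathrm{Cov}(Y,\operatorname{sgn}V),$$

and $|w|\le\eta:=\mathbb E[\,|y_l-y_{l-1}|\mid C_l]$.

Under $\mathcal N_\rho$, define $\Gamma(u)=\mathbb E[\mathbf 1_{\Phi(U)>u}\operatorname{sgn}V]$. This function is concave and symmetric about $1/2$, with maximum $\gamma=\pi^{-1}\arcsin\rho\ge\rho/\pi$. Lemma 10 and Pinsker's inequality give

$$|wD(t)-\Gamma(F_y(t))|\le e:=\sqrt{2\epsilon}\quad\text{for all }t.$$

Suppose $e<\gamma/10$. Comparing maxima gives $|w\tau-\gamma|\le e$. With $u_i=F_y(t_i)$, it follows that $\Gamma(u_0)\ge0.8\gamma$ and $\Gamma(u_1),\Gamma(u_2)\le0.65\gamma$. Hence $u_1<1/2<u_2$.

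By concavity, the slope of $\Gamma$ between $u_1$ and $1-u_2$ is at least $0.7\gamma$. Its values at these points differ by at most $2e$. Thus (9) gives $\gamma\tau|y-y^*|\le3e$. We conclude that

$$\rho^2\le C\epsilon\qquad\text{or}\qquad\Big(\rho\tau|y-y^*|\le C\sqrt\epsilon\ \text{ and }\ \rho\le C\tau\eta\Big).\tag{10}$$

We have $g_l\le\rho_l^2$ and $\sum_l\mathbb E\eta_l^2\le\sum_l(\mathbb Ey_l^2-\mathbb Ey_{l-1}^2)\le1$. Summing (10) therefore gives

$$J\le C\Delta+C\tau^2.\tag{11}$$

Now fix $a\in(0,1)$. If $\rho>a\tau$, Lemma 10 gives $\rho^2\le72\epsilon/(a\tau)^2$. Together with (10), this shows that in all cases

$$\rho^2\le\frac{C\epsilon}{(a\tau)^2}+C\tau^2\,\mathbf 1_{|y-y^*|\le a}\min(\eta,a)^2.\tag{12}$$

The function $\chi(x)=\sqrt{a^2+(x-y^*)^2}$ is convex and 1-Lipschitz, and $\chi''\ge c/a$ within distance $2a$ of $y^*$. For $|y-y^*|\le a$, it follows that

$$\chi(y+x)-\chi(y)-\chi'(y)x\ge\frac ca\int_0^{|x|}\min(t,a)\,dt.$$

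The right side is convex in $|x|$. By Jensen's inequality, the conditional mean increment of $\chi(y_l)$ is at least $(c/a)\mathbf 1_{|y-y^*|\le a}\min(\eta,a)^2$. The expected increments telescope to at most one. Summing (12) gives

$$J-\Delta\le\frac{C\Delta}{(a\tau)^2}+Ca\tau^2.$$

Since $\tau^2\le8J/3$, a small absolute choice of $a$ makes the last term at most $J/2$. Hence $J\tau^2\le C\Delta$. Multiplying (11) by $J\le\ln2$ proves the second bound in (8).

**Summation.** Both bounds in (8) survive averaging over $Z'$. Put $m_0=\frac12\log_3k$. If the nodes with at most $m_0$ leaves carry at least half of $I$, the first bound gives loss at least $I/(2\sqrt k)$. Otherwise, at most $k/m_0$ nodes carry at least half of $I$. The second bound and Cauchy–Schwarz then give loss at least $cI^2m_0/k$. In both cases the loss is at least $c\ln k/k$. ∎

### F. Proof for Blocks (Theorem 5)

**Part 1.** Assume $I>0$, and fix $\epsilon\in(0,I)$ and a large integer $q$. By Theorem 1 of Fournier and Guillin (2015), the empirical measure of $q$ standard Gaussian points in $\mathbb R^5$ has expected squared $\mathcal W_2$ distance at most $Cq^{-2/5}$ from the Gaussian law. Hence there are points $c_1,\dots,c_q$ and a kernel that turns a uniform symbol $a\in[q]$ into a standard Gaussian vector at mean squared distance at most $Cq^{-2/5}$ from $c_a$.

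Put $b=\lfloor n(I-\epsilon)/\ln q\rfloor$. Split by a list $\Lambda$ indexed by $[q]^b$, containing $X^n$ at a uniform position $K$ and independent draws from $P_{X^n|Z^n}$ elsewhere. Then $K$ is uniform given $(Z^n,\Lambda)$, and it can be generated from $(X^n,Z^n,\Lambda)$.

Let $\hat K$ be a position whose log-likelihood ratio with $Y^n$ exceeds $n(I-\epsilon/2)$, or an arbitrary position if there is none. By the law of large numbers, position $K$ passes this test with probability tending to one. By Markov's inequality, each other position passes with probability at most $e^{-n(I-\epsilon/2)}$. Thus $\mathbb P(\hat K\ne K)\to0$.

Given $(Z^n,\Lambda)$, the total variation distance of $\hat K$ from uniform is at most the conditional error probability. A maximal coupling therefore generates from $(\hat K,Z^n,\Lambda)$ a conditionally uniform $\tilde K$ with $\mathbb P(\tilde K\ne K)\to0$.

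Apply the kernel independently to the symbols of $K$ and of $\tilde K$. This gives a Gaussianization $U,V\in\mathbb R^{5b}$ with $\mathbb E\|U-V\|^2\le Cbq^{-2/5}$ for large $n$. The mean singular value of $\mathbb E[UV^\top]$ is at least its normalized trace, which is at least $1-Cq^{-2/5}$. By convexity, the pooled term is at least

$$-\tfrac{5b}2\ln(2Cq^{-2/5})\ge b(\ln q-C).$$

It is also at most $nI$. Letting $\epsilon\to0$ and $q\to\infty$ slowly with $n$ proves the claim.

**Part 2.** Let $X$ be uniform on $N$ symbols. Let $Y=X$ with probability $\rho=\gamma/2$, and otherwise let $Y$ be an independent uniform symbol. Then $I\ge\rho\ln N-\ln2$.

The maximal correlation, meaning the largest correlation between a function of $X$ and a function of $Y$, equals $\rho$. It is unchanged by taking independent copies (Witsenhausen 1975). For a Gaussianization of $(X^n,Y^n)$, put $\Sigma=\mathrm{Cov}(\mathbb E[U|X^n])$. Then

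$$RR^\top\preceq\mathrm{Cov}(\mathbb E[U|Y^n])\preceq\rho^2\Sigma.$$

Convexity and the Gaussian maximum-entropy bound give

$$-\tfrac12\ln\det(\mathbf I-RR^\top)\le-\tfrac{\rho^2}2\ln\det(\mathbf I-\Sigma)\le\rho^2I(U;X^n)\le\rho^2n\ln N.$$

For large $N$, this is at most $\gamma nI$ for every $n$. ∎
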